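Claude

*Autonomous unpublished manuscript*

LETTER

# Support Estimation Based on Gaussian Processes Without a Margin

In this letter, we bound the generalization error of the support estimate used in gaussian process clustering, namely the region where the predictive variance does not exceed its largest value on the training data. The known bound applies only after this level is raised by a margin, and it diverges as the margin vanishes. We remove the margin. In any fixed dimension and for every distribution, the mass outside the estimate is at most the covering number of the sample divided by the sample size, up to logarithmic factors. A two-sided version holds at all cutting levels simultaneously. Examples show that the rate is optimal up to these factors and that a dependence on the dimension is unavoidable.

## 1 Introduction

The predictive variance $\sigma^2$ of a gaussian process is small near the training data and large away from them. Kim and Lee (2007) used this to estimate the support of a distribution $P$ by the set $\{\sigma^2\le\theta\}$, where $\theta$ is the largest variance among the $N$ training points, and took its connected components as clusters. Their theorem 1, derived from the margin theory of Schölkopf, Platt, Shawe-Taylor, Smola, and Williamson (2001), bounds $P(\sigma^2>\theta+2\gamma)$ for $\gamma>0$. Its leading term has order $\|w\|^2\ln N/(\gamma^2N)$, where $w$ is a weight vector determined by the sample. It gives no information about the contour $\sigma^2=\theta$ that the algorithm actually draws.

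The same function has since been studied as a kernelized inverse Christoffel function or leverage score (Askari, Yang, & El Ghaoui, 2018; Pauwels, Bach, & Vert, 2018). The closest later work is that of Devonport, Yang, El Ghaoui, and Arcak (2021). For polynomial features of fixed degree, they bound the mass above the in-sample maximum by a Vapnik-Chervonenkis (VC) argument. For kernels, where the VC dimension can be infinite, they give a PAC-Bayes bound at a level fixed in advance. Conformal methods obtain guarantees by changing the estimator, through calibration data or transductive refitting (Tebjou, Frehse, & Chamroukhi, 2023; Meyer & Xu, 2026). Stability bounds for related prediction sets need an inflation, which acts as a margin, or a density assumption (Liang & Barber, 2023). We know of no earlier distribution-free bound at the level $\theta$ itself for the gaussian kernel.

In this letter, we prove such a bound with a nearly optimal rate. The difficulty is that every training point lowers its own variance. If many points have almost equal variance, this tiny effect can put all the training points below a level and the new points above it. We show that large near-ties of this kind are improbable at every precision, without any regularity assumption on $P$.

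The proof uses several known ideas. The rescaling in lemma 3 is a regularized form of radial isotropic position (Barthe, 1998; Forster, 2002), which Hopkins, Kane, Lovett, and Mahajan (2020) used to determine the signs of a linear function in rounds. Lemma 4 is a multiscale inequality in the manner of Halász (1977) and Ferber, Jain, and Zhao (2018), and it uses the Brascamp-Lieb inequality as Rudelson and Vershynin (2015) did. The iteration in proposition 1 resembles the container method (Balogh, Morris, & Samotij, 2015; Saxton & Thomason, 2015).

Section 2 recalls the variance function. Section 3 states and proves the bound. Section 4 applies it to clustering, and section 5 gives lower bounds.

## 2 Review of the Variance Function

Let $X=(\mathbf x_1,\dots,\mathbf x_N)$ be points of $\mathbb R^d$. We use the covariance function of Kim and Lee (2007),

$$c(\mathbf x,\mathbf y)=v_0\exp\Big\{-\frac12\sum_{m=1}^d l_m(x^m-y^m)^2\Big\}+v_1, \tag{2.1}$$

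with noise variance $v_2$. The hyperparameters $v_0,v_2,l_m>0$ and $v_1\ge0$ are fixed before the data are drawn. With $\mathbf K=(c(\mathbf x_i,\mathbf x_j))_{ij}$ and $\mathbf k=(c(\mathbf x,\mathbf x_i))_i$, the variance function is

$$\sigma^2(\mathbf x)=\kappa-\mathbf k^T(\mathbf K+v_2\mathbf I)^{-1}\mathbf k,\qquad \kappa=v_0+v_1 . \tag{2.2}$$

Including $v_2$ in $\kappa$ shifts all levels equally and changes none of our results.

If $\phi$ is a feature map of $c$, the matrix inversion lemma gives

$$\sigma^2(\mathbf x)=v_2\langle\phi(\mathbf x),A_X^{-1}\phi(\mathbf x)\rangle=\kappa-\langle w,\phi(\mathbf x)\phi(\mathbf x)^T\rangle, \tag{2.3}$$

where $A_X=v_2I+\sum_i\phi(\mathbf x_i)\phi(\mathbf x_i)^T$ and $w=I-v_2A_X^{-1}$. The last inner product and the norm $\|w\|$ are those of Hilbert and Schmidt. Since $0\preceq w\preceq I$ and $w$ has rank at most $N$, we have $\|w\|\le\sqrt N$.

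## 3 Support Estimate Without a Margin

**Definition.** *The covering number $\mathcal N(X)$ is the least number of balls of radius $1/2$, centered at points of $X$, that cover $X$ in the metric $(\sum_ml_m(x^m-y^m)^2)^{1/2}$. We write $P_N$ for the empirical distribution of $X$ and put $\omega=(v_0+v_1+v_2)/\min\{v_0,v_2\}$.*

**Theorem 1.** *For each $d$, there are constants $C_d$ and $a_d$, depending only on $d$, with the following property. Let $P$ be any probability distribution on $\mathbb R^d$, let $X$ consist of $N$ independent draws from $P$, and let $0<\delta<1$. Put*

$$\Delta=C_d\,(\ln 2N\omega)^{a_d}\,\frac{\mathcal N(X)+\ln(1/\delta)}{N}.$$

*With probability at least $1-\delta$,*

$$\Big|\sqrt{P(\sigma^2>t)}-\sqrt{P_N(\sigma^2>t)}\Big|\le\sqrt\Delta\qquad\text{for all }t\in\mathbb R. \tag{3.1}$$

*In particular, for $\theta=\max_i\sigma^2(\mathbf x_i)$,*

$$P(\mathbf x:\sigma^2(\mathbf x)>\theta)\le\Delta. \tag{3.2}$$

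We first prove an approximation property of gaussian features (section 3.1) and three lemmas on finite sets of vectors (section 3.2). We then show that, on a double sample, the level sets arising from most splits are close to a small fixed family (section 3.3). Symmetrization completes the proof (section 3.4).

### 3.1 Raising an Approximation Error to a Power

The vectors

$$\psi(\mathbf x)=e^{-|\mathbf x|^2}\big((\sqrt2\,\mathbf x)^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N_0^d}\in\ell^2$$

satisfy $\langle\psi(\mathbf x),\psi(\mathbf y)\rangle=e^{-|\mathbf x-\mathbf y|^2}$. Put $\Psi(\mathbf x)=(\psi(\mathbf x),1)\in\ell^2\oplus\mathbb R$. Comparing Fourier transforms shows that

$$q^{d/2}e^{-qs|\mathbf x-\mathbf y|^2}-e^{-s|\mathbf x-\mathbf y|^2}\quad\text{is a positive semidefinite kernel for }q\ge1,\ s>0. \tag{3.3}$$

**Lemma 1.** *For every finite-dimensional subspace $S\subset\ell^2\oplus\mathbb R$ and integer $q\ge2$, there is a subspace $S^{[q]}$ of dimension at most $2q^{d+1}\dim S+1$ such that*

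$$\operatorname{dist}(\Psi(\mathbf x),S^{[q]})\le\sqrt2\,q^{d/4}\operatorname{dist}(\Psi(\mathbf x),S)^q\qquad\text{for all }\mathbf x\in\mathbb R^d.$$

**Proof.** Let $S_1$ be the projection of $S$ to $\ell^2$, and let $\Pi$ be the orthogonal projection onto $S_1$. Then $\|(I-\Pi)\psi(\mathbf x)\|\le\operatorname{dist}(\Psi(\mathbf x),S)$. Define $V:\ell^2\to(\ell^2)^{\otimes q}$ on the standard basis by

$$Ve_\beta=\sum_{\alpha_1+\dots+\alpha_q=\beta}\Big(\frac{\beta!}{q^{|\beta|}\alpha_1!\cdots\alpha_q!}\Big)^{1/2}e_{\alpha_1}\otimes\dots\otimes e_{\alpha_q}.$$

By the multinomial theorem, $V$ is an isometry. Comparing coefficients gives $V\psi(\sqrt q\,\mathbf x)=\psi(\mathbf x)^{\otimes q}$.

Let $\Pi_i$ denote $\Pi$ acting on the $i$th factor. Only diagonal entries of $\Pi$ contribute to $\langle Ve_\beta,\Pi_iVe_\beta\rangle$, because $\beta$ and the other $q-1$ indices determine $\alpha_i$. Hence

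$$\operatorname{tr}V^*\Pi_iV=\sum_\alpha\Pi_{\alpha\alpha}\sum_{\beta\ge\alpha}\binom\beta\alpha q^{-|\alpha|}(1-1/q)^{|\beta-\alpha|}=q^d\operatorname{tr}\Pi,$$

by the negative binomial series in each coordinate.

Put $R=I-V^*(I-\Pi)^{\otimes q}V$, so that $0\preceq R\preceq I$. The $\Pi_i$ are commuting projections, so $I-(I-\Pi)^{\otimes q}\preceq\sum_i\Pi_i$ and $\operatorname{tr}R\le q^{d+1}\dim S$. Let $E$ be spanned by the eigenvectors of $R$ with eigenvalue above $1/2$. Then $\dim E\le2q^{d+1}\dim S$, and for $y=\psi(\sqrt q\,\mathbf x)$,

$$\operatorname{dist}(y,E)^2\le2\langle y,(I-R)y\rangle=2\|(I-\Pi)\psi(\mathbf x)\|^{2q}.$$

By equation 3.3, the assignment $\psi(\sqrt q\,\mathbf x)\mapsto\psi(\mathbf x)$ extends to a linear map $U$ of norm at most $q^{d/4}$. Take $S^{[q]}=UE\oplus\mathbb R$. ∎

### 3.2 Finite Sets of Vectors

Here $n\ge2$ and $\Lambda\ge2n$. Index sets are subsets of $[n]=\{1,\dots,n\}$, and vectors lie in a real Hilbert space. Given vectors $a_z$, we say that a list $B$ of indices *controls* $z$ if

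$$a_z=\sum_{y\in B}c_ya_y+e,\qquad\sum_y|c_y|\le\Lambda,\quad\|e\|\le\Lambda .$$

**Lemma 2.** *Suppose that the vectors $a_z$, $z\in Z$, lie within distance 1 of a subspace of dimension $s$. Then some list of at most $s$ indices controls all of $Z$. If $B$ consists of $m$ independent draws from a distribution $\nu$ on $Z$, the expected $\nu$-mass of the indices not controlled by $B$ is at most $s/(m+1)$.*

**Proof.** Project the vectors to the subspace. Among the projections, choose a basis of their span with maximal volume. It has at most $\min\{s,n\}$ elements, and by Cramer's rule every projection has coefficients in $[-1,1]$. The same coefficients represent $a_z$ with error at most $n+1$.

Now apply this to $m+1$ independent draws. At most $s$ of them are not controlled by the other $m$. The second claim follows by exchangeability. ∎

**Lemma 3.** *Let $\Psi_z\ne0$, caps $p_z>0$, and floors $\beta_z>0$ be given for $z\in Z$. There are numbers $\rho_z\ge\beta_z$ such that, with*

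$$T=\Big(I+\sum_z\rho_z^{-2}\Psi_z\Psi_z^T\Big)^{-1/2},\quad\tau_z=\|T\Psi_z\|,\quad u_z=\frac{T\Psi_z}{\tau_z},\quad h_z=\frac{\tau_z^2}{\rho_z^2},$$

*the following hold:*

1. *$0<h_z\le p_z$, and $h_z=p_z$ unless $\rho_z=\beta_z$.*
2. *$T$ is a contraction, and $\sum_zh_zu_zu_z^T\preceq I$.*
3. *Some subspace $E$ with $\dim E\le2\sum_zh_z$ satisfies $\operatorname{dist}(\Psi_z,E)\le\rho_z$ for all $z\in Z$.*

**Proof.** Put $H=\sum_zt_z\Psi_z\Psi_z^T$, and minimize $\ln\det(I+H)-\sum_zp_z\ln t_z$ over $0<t_z\le\beta_z^{-2}$. The objective tends to infinity when any $t_z$ tends to zero, so a minimizer exists. Set $\rho_z=t_z^{-1/2}$. The derivative with respect to $\ln t_z$ is $h_z-p_z$, which gives part 1.

Part 2 follows from $\sum_zh_zu_zu_z^T=H(I+H)^{-1}$. For part 3, let $E$ be spanned by the eigenvectors of $H$ with eigenvalue above 1. Each contributes more than $1/2$ to $\operatorname{tr}H(I+H)^{-1}=\sum_zh_z$. Compressing $t_z\Psi_z\Psi_z^T\preceq H$ to $E^\perp$ gives $t_z\operatorname{dist}(\Psi_z,E)^2\le1$. ∎

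We next use the geometric Brascamp-Lieb inequality (Ball, 1989) in its gaussian form. If $u_z$ are unit vectors in a Euclidean space, $h_z>0$, $\sum_zh_zu_zu_z^T\preceq I$, and $G$ is a standard gaussian vector, then for nonnegative measurable $F_z$,

$$\mathbb E\prod_zF_z(\langle G,u_z\rangle)^{h_z}\le\prod_z\big(\mathbb EF_z(\langle G,u_z\rangle)\big)^{h_z}. \tag{3.4}$$

The usual statement has $\sum_zh_zu_zu_z^T=I$. This form follows by adding the eigenvectors of the difference, with $F=1$.

**Lemma 4.** *Let $0<p\le1/81$. For $z\in Y$, let $u_z$ be unit vectors, $\tau_z>0$, and $0<h_z\le p$, with $\sum_zh_zu_zu_z^T\preceq I$. Suppose that every nonzero difference $\xi$ of two members of $\mathcal G\subset\{0,1\}^Y$ satisfies*

$$\Big\|\sum_z\xi_z\tau_zu_z\Big\|\le n^{-3}\max_{\xi_z\ne0}\tau_z .$$

*Then $2^{-|Y|}|\mathcal G|\le e\,p^{\frac18\sum_zh_z}$.*

**Proof.** Let $g$ be a standard gaussian variable and $\lambda\ge1$. By unimodality, the density of $\lambda g$ modulo $2\pi$ is at most $(2\pi)^{-1}+(2\pi)^{-1/2}<0.56$. Since $|\cos(t/2)|\le e^{-t^2/8}$ on $[-\pi,\pi]$, for $0<h\le p$ we get

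$$\mathbb E|\cos(\lambda g/2)|^{1/h}\le0.56\sqrt{8\pi h}\le3\sqrt h\le p^{1/4}.$$

Let $\chi$ be uniform on $\{0,1\}^Y$. For $W\subset Y$ and numbers $\lambda_z\ge1$, put $V=\sum_{z\in W}\chi_z\lambda_zu_z$. For any vector $y$, the identity $e^{-\|x\|^2/2}=\mathbb Ee^{i\langle G,x\rangle}$ and equation 3.4 give

$$\begin{aligned}\Pr\{\|V-y\|\le2/n\}&\le e^{2/n^2}\,\mathbb Ee^{-\|V-y\|^2/2}\\&\le e^{2/n^2}\,\mathbb E\prod_{z\in W}\big|\cos(\lambda_z\langle G,u_z\rangle/2)\big|\le e^{2/n^2}p^{\frac14\sum_{z\in W}h_z}.\end{aligned} \tag{3.5}$$

Split $Y$ into classes $Y_j=\{z:n^{2j}\le\tau_z<n^{2j+2}\}$, $j\in\mathbb Z$. The classes of one parity carry at least half of $\sum_zh_z$. Condition on $\chi$ in the other classes, and reveal the chosen classes in decreasing order of $j$.

If two members of $\mathcal G$ agree with everything revealed before $Y_j$, their difference $\xi$ is supported on $Y_j$ and classes of index at most $j-2$. Therefore

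$$\Big\|\sum_{z\in Y_j}\xi_z\tau_zu_z\Big\|\le n^{-3}n^{2j+2}+n\cdot n^{2j-2}=\frac2n\,n^{2j}.$$

So $\chi\in\mathcal G$ requires $\sum_{z\in Y_j}\chi_zn^{-2j}\tau_zu_z$ to fall in a ball of radius $2/n$ determined by the earlier coordinates. Multiply the bounds of equation 3.5 over the at most $n$ nonempty chosen classes, and use $e^{2/n}\le e$. ∎

### 3.3 Level Sets on a Double Sample

Let $\mu$ be the uniform probability measure on the subsets of $[n]$. Fix nonzero vectors $\Psi_1,\dots,\Psi_n$, a set $Z_0\subset[n]$, and a family $\mathcal F$ of subsets of $[n]$. To each $X\in\mathcal F$ attach a vector $f_X$, and write $g_X(z)=\langle f_X,\Psi_z\rangle$. Let $b,s_0\ge1$ be integers, $\varepsilon=1/(1024b)$, and $\Lambda\ge n/\varepsilon$. We assume the following throughout this subsection.

**(A1)** $\|f_X\|\le\Lambda$ and $g_X(z)\ne0$ for all $X$ and $z$.

**(A2)** For $X,X'\in\mathcal F$ and $\xi=1_X-1_{X'}$,

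$$\Big\|\sum_z\xi_z\Psi_z\Big\|^2\le\Lambda\sum_z|\xi_z|\big(|g_X(z)|+|g_{X'}(z)|\big).$$

**(A3)** To each finite-dimensional subspace $S$ is assigned a subspace $S^*$ with $\dim S^*\le b(\dim S+s_0)$ and

$$\operatorname{dist}(\Psi_z,S^*)\le\Lambda^{-20}\operatorname{dist}(\Psi_z,S)^2\qquad\text{for all }z\in Z_0.$$

For $Z\subset Z_0$, $p>0$, and $X\in\mathcal F$, fix a solution of lemma 3 on $Z$ with all caps equal to $p$ and with floors $\Lambda^8|g_X(z)|^{1/2}$. Put $r_X(Z,p)=\sum_{z\in Z}h_z$, which is zero if $Z$ is empty. By construction,

$$|g_X(z)|\le\Lambda^{-16}\rho_z^2\ \text{ on }Z,\quad\text{with equality except at no more than }r_X(Z,p)/p\text{ indices.} \tag{3.6}$$

One can read $r_X$ as the number of independent near-zeros of $g_X$ on $Z$. The next lemma, which is the central step, says that it is rarely large.

**Lemma 5.** *Let $L\ge8bs_0$ be an integer, $0<p\le1/81$, and $Z\subset Z_0$ with $|Z|\le Lp^{-1-\varepsilon/4}$. Then*

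$$\mu\{X\in\mathcal F:r_X(Z,p)\ge32L\}\le p^{\varepsilon L/2}.$$

**Proof.** Fix an integer $m\ge L$, and let $\mathcal F_m$ consist of those $X$ with $32m\le r_X(Z,p)<32(m+1)$. A *certificate* is a pair of lists $(B_1,B_2)\in Z^m\times Z^m$. Write $S(B_1)$ for the span of the vectors indexed by $B_1$, and put $D_z=\operatorname{dist}(\Psi_z,S(B_1))$. A set $X'\in\mathcal F$ *fits* the certificate if

$$|g_{X'}(z)|\le\Lambda^{-14}D_z^2\qquad\text{for all }z\in B_2.$$

A certificate is *rare* if the sets that fit it have $\mu$-measure at most $e\,p^{\varepsilon m}$. We show that each $X\in\mathcal F_m$ fits many rare certificates, and then count in two ways.

Fix $X\in\mathcal F_m$, with its quantities $\rho_z,T,\tau_z,u_z,h_z$. Put $r=\sum_zh_z\in[32m,64m]$ and $\nu(z)=h_z/r$.

*Step 1: A coarser scaling.* Apply lemma 3 again, with caps $\varepsilon h_z$ and floors $\rho_z$, and mark the result by primes. Since $\rho'_y\ge\rho_y$ for all $y$, we have $T'^2\succeq T^2$. Thus $\rho'_z=\rho_z$ would imply $h'_z\ge h_z$, which violates the cap. It follows that

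$$h'_z=\varepsilon h_z\ \text{ for all }z,\qquad\dim E'\le2\varepsilon r\le m/(8b).$$

*Step 2: The first list.* Draw $B_1$ from $\nu^m$. Let $\Pi$ project onto $TS(B_1)$. Then $\sum_zh_z\|\Pi u_z\|^2\le m$, so the indices with $\|\Pi u_z\|^2>3/4$ have $\nu$-mass at most $1/24$. Those with $h_z<1/n$ have mass at most $1/32$. Since $T$ is a contraction, all remaining indices satisfy

$$D_z\ge\tau_z\|(I-\Pi)u_z\|\ge\rho_z\sqrt{h_z}/2\ge\rho_z/\Lambda .$$

By lemma 2, applied to the vectors $\Psi_z/\rho'_z$ and the subspace $E'$, the expected mass of $\{z:D_z>\Lambda\rho'_z\}$ is at most $1/8$. With probability at least $1/2$, this mass is at most $1/4$. In that case the set

$$Y_1=\{z\in Z:\ h_z\ge1/n,\ \ \rho_z/\Lambda\le D_z\le\Lambda\rho'_z\}$$

has $\nu(Y_1)\ge1/2$. We continue only in that case.

*Step 3: The second list.* Draw the $m$ entries of $B_2$ independently from $\nu(\cdot\mid Y_1)$. By equation 3.6 and the definition of $Y_1$, the set $X$ fits $(B_1,B_2)$.

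By (A3), the vectors $a_z=\Lambda^{20}\Psi_z/\rho_z'^2$ lie within distance 1 of $(E')^*$. This subspace has dimension at most $m/8+bs_0\le m/4$. Let $Y$ be the set of indices in $Y_1$ that $B_2$ controls with respect to these vectors. By lemma 2 and Markov's inequality, $\nu(Y\mid Y_1)\ge1/2$ with probability at least $1/2$. In that case $\nu(Y)\ge1/4$, and so $\sum_{z\in Y}h'_z\ge8\varepsilon m$.

*Step 4: Such a certificate is rare.* Let $X'$ be any set that fits it. For $y\in B_2$, we have $D_y\le\Lambda\rho'_y$ and hence $|\langle f_{X'},a_y\rangle|\le\Lambda^8$. For $z\in Y$, control and (A1) then give $|\langle f_{X'},a_z\rangle|\le\Lambda^9+\Lambda^2$. Also $\tau_z'^2=\varepsilon h_z\rho_z'^2\ge\rho_z'^2/\Lambda$. Therefore

$$|g_{X'}(z)|\le2\Lambda^{-11}\rho_z'^2\le2\Lambda^{-10}\tau_z'^2\qquad(z\in Y).$$

If two distinct fitting sets agree outside $Y$, the difference $\xi$ of their indicators satisfies, by (A2),

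$$\Big\|\sum_z\xi_z\tau'_zu'_z\Big\|^2\le\Big\|\sum_z\xi_z\Psi_z\Big\|^2\le4n\Lambda^{-9}\max_{\xi_z\ne0}\tau_z'^2\le n^{-6}\max_{\xi_z\ne0}\tau_z'^2 .$$

Apply lemma 4, with weights $h'_z$, for each choice of the coordinates outside $Y$. The fitting sets have measure at most $e\,p^{\varepsilon m}$, as claimed.

*Step 5: Counting.* With probability at least $1/4$, this procedure produces a rare certificate that $X$ fits. It produces any particular certificate with probability at most $(p/r)^m(2p/r)^m$. Hence $X$ fits at least $\frac14\,512^m(m/p)^{2m}$ rare certificates. There are only $|Z|^{2m}$ certificates, and rarity does not depend on $X$. Consequently

$$\mu(\mathcal F_m)\le4e\,512^{-m}\Big(\frac{p|Z|}m\Big)^{2m}p^{\varepsilon m}\le4e\,512^{-m}p^{\varepsilon m/2}.$$

Summing over $m\ge L$ proves the lemma. ∎

When $r_X$ is small, most signs of $g_X$ have a short description.

**Lemma 6.** *Let $L,p,Z$ be as in lemma 5. There is a collection of at most $p^{-600bL}$ pairs $(Z^+,Z')$ of subsets of $Z$, each with $|Z'|\le32L/p$, such that every $X\in\mathcal F$ with $r_X(Z,p)<32L$ has a pair satisfying*

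$$Z^+\subset\{z\in Z:g_X(z)>0\}\subset Z^+\cup Z'. \tag{3.7}$$

**Proof.** Fix such an $X$. By lemmas 2 and 3, there is $B\subset Z$ with $|B|\le64L$ and $\operatorname{dist}(\Psi_z,S(B))\le\Lambda\rho_z$ on $Z$. Put $S=S(B)^*$, so that $\dim S\le65bL$, and put $e_z=\Lambda\operatorname{dist}(\Psi_z,S)$.

Let $f$ be the projection of $f_X$ onto $S$. Then $|g_X(z)-\langle f,\Psi_z\rangle|\le e_z$, so equation 3.7 holds for

$$Z^+=\{z\in Z:\langle f,\Psi_z\rangle>e_z\},\qquad Z'=\{z\in Z:|\langle f,\Psi_z\rangle|\le e_z\}.$$

On $Z'$, (A3) gives $|g_X(z)|\le2e_z\le2\Lambda^{-17}\rho_z^2$. The inequality in equation 3.6 is therefore strict there, and $|Z'|\le32L/p$.

It remains to count the pairs. Since $|Z|\le Lp^{-2}$, for every integer $s\ge L$ we have

$$\sum_{i\le s}\binom{|Z|}i\le p^{-2s}(1+p^2)^{|Z|}\le p^{-3s}.$$

So there are at most $p^{-192L}$ choices of $B$, and $B$ determines $S$ and the $e_z$. As $f$ ranges over $S$, the sets $\{z:\langle f,\Psi_z\rangle>e_z\}$ form a class of VC dimension at most $\dim S$ (Wenocur & Dudley, 1981). By Sauer's (1972) lemma and the last display, there are at most $p^{-195bL}$ of them. The sets belonging to $f$ and $-f$ determine the pair. The total is at most $p^{-192L-390bL}\le p^{-600bL}$. ∎

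**Proposition 1.** *There are constants $C$ and $a$, depending only on $b$, with the following property. Let $\eta\ge1$ and $M=C(\ln en)^a(s_0+\eta)$. There is a family $\mathcal W$ of at most $e^M$ subsets of $Z_0$ such that, for all $X\in\mathcal F$ outside a set of $\mu$-measure at most $2e^{-\eta}$, the set $\{z\in Z_0:g_X(z)>0\}$ is the union of a member of $\mathcal W$ and at most $M$ further indices.*

**Proof.** Put

$$A=9600\,b/\varepsilon,\qquad L_j=A^j\lceil8bs_0+\eta/\varepsilon\rceil,\qquad J_j=n^{(1+\varepsilon/4)^{-j}},$$

and let $j^*$ be the first $j\ge0$ with $J_j<81$.

For a given $X$, run rounds $j=0,\dots,j^*-1$, starting from $Z_0$. Round $j$ fails if $r_X(Z_j,1/J_j)\ge32L_j$. Otherwise, lemma 6 with $L=L_j$ and $p=1/J_j$ supplies a pair, which we call $(Z_j^+,Z_{j+1})$. The required size condition $|Z_j|\le L_jJ_j^{1+\varepsilon/4}$ holds for $j=0$. It is preserved because

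$$|Z_{j+1}|\le32L_jJ_j\le L_{j+1}J_{j+1}^{1+\varepsilon/4}.$$

As $X$ varies, the first $j$ rounds produce at most $e^{\Gamma_j}$ sequences of pairs, where $\Gamma_j=600b\sum_{i<j}L_i\ln J_i$. Since $\ln J_i\le2^{j-i}\ln J_j$,

$$\Gamma_j\le600b\,L_j\ln J_j\sum_{k\ge1}(2/A)^k\le\frac\varepsilon4L_j\ln J_j .$$

Apply lemma 5 to each possible $Z_j$. The sets $X$ that fail in round $j$ have measure at most

$$e^{\Gamma_j}J_j^{-\varepsilon L_j/2}\le81^{-\varepsilon L_j/4}\le e^{-A^j\eta}.$$

These measures sum to at most $2e^{-\eta}$.

Let $\mathcal W$ consist of all possible unions $\bigcup_{j<j^*}Z_j^+$. Then $|\mathcal W|\le e^{\Gamma_{j^*}}\le e^{L_{j^*}}$. If no round fails, the positive set of $g_X$ in $Z_0$ is such a union together with part of $Z_{j^*}$, and $|Z_{j^*}|\le81^2L_{j^*}$.

Finally, $(1+\varepsilon/4)^{j^*-1}\le\ln en$. Thus $A^{j^*}\le A(\ln en)^a$ with $a=\ln A/\ln(1+\varepsilon/4)$, and $81^2L_{j^*}\le M$ for a suitable $C$. ∎

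### 3.4 Proof of Theorem 1

Rescale the coordinates so that every $l_m=1$, and divide $v_0,v_1,v_2$ by $v_0+v_1$. This preserves $\mathcal N(X)$, $\omega$, and the family of level sets. Now $\kappa=1$ and $0\le\sigma^2\le1$. Put

$$n=2N,\quad\ell=\ln2N\omega,\quad b=3^{d+2},\quad\varepsilon=\frac1{1024b},\quad\Lambda=\frac{2^{d+1}N^2\omega^3}\varepsilon .$$

Fix any points $\mathbf x_1,\dots,\mathbf x_n$, not necessarily distinct, and put $\Psi_z=\Psi(\mathbf x_z)$. Let $\mathcal F$ be the family of $N$-element subsets of $[n]$. For $X\in\mathcal F$, let $\sigma_X^2$ be the variance function trained on the points indexed by $X$.

The *imbalance* of a set $U\subset[n]$ is

$$I_X(U)=\Big|\sqrt{|U\cap X|}-\sqrt{|U\setminus X|}\Big|.$$

Choose a level $t_X$ that maximizes the imbalance of $U_X=\{z:\sigma_X^2(\mathbf x_z)>t_X\}$. We can take $t_X\in[-1,2]$ and different from all the values $\sigma_X^2(\mathbf x_z)$. Set $g_X(z)=\sigma_X^2(\mathbf x_z)-t_X$.

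*Step 1: Verification of (A1).* With $G(\mathbf x,\mathbf y)=e^{-|\mathbf x-\mathbf y|^2/2}$,

$$c^2=v_0^2G^2+2v_0v_1G+v_1^2 .$$

By equation 2.3, the function $1-\sigma_X^2$ has norm at most $\sqrt N$ in the reproducing kernel Hilbert space of $c^2$. By equation 3.3, the kernel $2^{d/2}(G^2+1)-c^2$ is positive semidefinite, and $G^2+1$ is the kernel of $\Psi$. Hence $1-\sigma_X^2=\langle f,\Psi(\cdot)\rangle$ with $\|f\|\le2^{d/4}\sqrt N$. Absorbing the constant $1-t_X$ in the last coordinate gives $f_X$ with $\|f_X\|\le2^{d/4}\sqrt N+2\le\Lambda$.

*Step 2: Verification of (A2).* Let $\xi=1_X-1_{X'}$ and $D=A_X-A_{X'}=\sum_z\xi_z\phi(\mathbf x_z)\phi(\mathbf x_z)^T$. Since $\sum_z\xi_z=0$, the levels cancel, and

$$\begin{aligned}\sum_z\xi_z\big(g_{X'}(z)-g_X(z)\big)&=v_2\operatorname{tr}\big[(A_{X'}^{-1}-A_X^{-1})D\big]\\&=v_2\big\|A_{X'}^{-1/2}DA_X^{-1/2}\big\|_{HS}^2\ge\frac{v_2\|D\|_{HS}^2}{(v_2+N)^2}.\end{aligned}$$

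Using $\sum_z\xi_z=0$ again,

$$\|D\|_{HS}^2=\sum_{y,z}\xi_y\xi_zc(\mathbf x_y,\mathbf x_z)^2\ge v_0^2\Big\|\sum_z\xi_z\Psi_z\Big\|^2 .$$

Since $(v_2+N)^2/(v_2v_0^2)\le N^2\omega^3\le\Lambda$, (A2) follows.

*Step 3: Verification of (A3).* For nonempty $Q\subset[n]$, let $Z_0(Q)$ index the points within distance $1/2$ of a point indexed by $Q$. Since $\|\Psi(\mathbf x)-\Psi(\mathbf y)\|\le\sqrt2|\mathbf x-\mathbf y|$, we have $\operatorname{dist}(\Psi_z,S(Q))\le2^{-1/2}$ on $Z_0(Q)$.

Apply lemma 1 to $S(Q)$ with $q$ a sufficiently large multiple of $\ell$, depending only on $d$. We obtain a subspace $S_0$ of dimension at most $s_0=O_d(\ell^{d+1}|Q|)$ such that

$$\sqrt2\,3^{d/4}\operatorname{dist}(\Psi_z,S_0)\le\Lambda^{-20}\qquad(z\in Z_0(Q)).$$

Put $S^*=(S+S_0)^{[3]}$. By lemma 1, $\dim S^*\le b(\dim S+s_0)$ and

$$\operatorname{dist}(\Psi_z,S^*)\le\sqrt2\,3^{d/4}\operatorname{dist}(\Psi_z,S_0)\operatorname{dist}(\Psi_z,S)^2 .$$

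This is (A3) for $Z_0=Z_0(Q)$.

*Step 4: The imbalance is small for most splits.* For each $Q$, apply proposition 1 with

$$\eta_Q=|Q|\ln2n+\ln\big(10(n+1)/\delta\big),$$

obtaining $M_Q$ and $\mathcal W_Q$. Discard $X$ if, for some $Q$, one of the following occurs.

- $X$ is exceptional in proposition 1. This has measure at most $2e^{-\eta_Q}$.
- $[n]\setminus Z_0(Q)$ has more than $2\eta_Q$ elements and is disjoint from $X$. This has measure at most $e^{-\eta_Q}$.
- Some $W\in\mathcal W_Q$ has $I_X(W)>\sqrt{2(M_Q+\eta_Q)}$. For nonempty $W$, we have $I_X(W)\le\big||W\cap X|-|W\setminus X|\big|/\sqrt{|W|}$. By Hoeffding's inequality and a union bound, this case has measure at most $2e^{-\eta_Q}$.

We have $\sum_{Q\ne\emptyset}(2n)^{-|Q|}\le1$ and $\mu(\mathcal F)\ge1/(n+1)$. So at most a fraction $\delta/2$ of $\mathcal F$ is discarded.

For any remaining $X$, let $Q\subset X$ index the centers of a minimal cover. Then $|Q|=\mathcal N(X)$ and $X\subset Z_0(Q)$. It follows that $U_X$ is a member of $\mathcal W_Q$ together with at most $M_Q+2\eta_Q$ indices. Adding $k$ indices to a set changes its imbalance by at most $\sqrt k$. Therefore

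$$I_X(U_X)\le\sqrt{2(M_Q+\eta_Q)}+\sqrt{M_Q+2\eta_Q}\le B(X), \tag{3.8}$$

where $B(X)^2=C'_d\,\ell^{a+d+1}\big(\mathcal N(X)+\ln(1/\delta)\big)$ for a constant $C'_d\ge1$. Note that $B(X)$ depends only on the training points.

*Step 5: Symmetrization.* We finish as in Vapnik and Chervonenkis (1971). Draw all $2N$ points independently from $P$, and train on the first $N$. By exchangeability and equation 3.8, the probability that some level has imbalance above $B(X)$ is at most $\delta/2$.

Call a training sample bad if, for some $t$,

$$\Big|\sqrt{NP(\sigma^2>t)}-\sqrt{NP_N(\sigma^2>t)}\Big|>B(X)+2 .$$

By right continuity, $t$ can be taken rational, and hence chosen measurably. Given a bad sample, the number $V$ of points in the second half with $\sigma^2>t$ is binomial with mean $NP(\sigma^2>t)$. If this mean is positive,

$$\mathbb E\big(\sqrt V-\sqrt{\mathbb EV}\big)^2\le\operatorname{Var}V/\mathbb EV\le1,$$

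and otherwise $V=0$. Thus $|\sqrt V-\sqrt{\mathbb EV}|\le2$ with probability at least $3/4$, and then the imbalance at level $t$ exceeds $B(X)$.

Bad samples therefore have probability at most $(4/3)(\delta/2)\le\delta$. Since $B(X)\ge1$, equation 3.1 holds with $C_d=9C'_d$ and $a_d=a+d+1$. Equation 3.2 follows because $P_N(\sigma^2>\theta)=0$. ∎

## 4 Consequences for Clustering

The clusters of Kim and Lee (2007) are the connected components of $\{\sigma^2\le\theta\}$. They label a point by following the flow $d\mathbf x/dt=-\nabla\sigma^2(\mathbf x)$, and they vary the cutting level to handle overlapping clusters. Theorem 1 covers both uses of the variance function.

**Corollary 1.** *Let $P$ be supported in the unit ball, and put*

$$\Delta_0=C_d(\ln2N\omega)^{a_d}\,\frac{(1+4\max_m\sqrt{l_m})^d+\ln(1/\delta)}N .$$

*With probability at least $1-\delta$, both of the following hold.*

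1. *Outside a set of $P$-mass at most $\Delta_0$, every point lies in a cluster, and its trajectory stays in that cluster.*
2. *For every cutting level $t$, even one chosen from the data, if $j$ training points have variance above $t$, then*

$$\big|P(\sigma^2>t)-j/N\big|\le2\sqrt{j\Delta_0/N}+\Delta_0 .$$

**Proof.** A maximal $1/2$-separated subset of the sample supplies the centers of a cover. Comparing volumes gives $\mathcal N(X)\le(1+4\max_m\sqrt{l_m})^d$, so $\Delta\le\Delta_0$. Part 1 follows from equation 3.2 and the fact that $\sigma^2$ does not increase along the flow (Kim & Lee, 2007, lemma 1). Part 2 follows from equation 3.1. ∎

**Remarks.** (1) Theorem 1 needs neither the bounded support nor the absence of atoms assumed by Kim and Lee.

(2) The covering number is controlled by their complexity term. A maximal $1/2$-separated subsample has at least $\mathcal N(X)$ points. A fraction $c_d>0$ of these are so far apart that their gaussian Gram matrix is at least $\mathbf I/2$, by diagonal dominance. By interlacing, $\mathbf K$ then has at least $c_d\mathcal N(X)$ eigenvalues of size at least $v_0/2$. Since $\|w\|^2=\operatorname{tr}\mathbf K^2(\mathbf K+v_2\mathbf I)^{-2}$,

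$$\mathcal N(X)\le c_d^{-1}(1+2v_2/v_0)^2\|w\|^2 .$$

For fixed dimension and hyperparameters, equation 3.2 thus replaces their factor $\gamma^{-2}$ by a power of $\ln N$ and holds at $\gamma=0$.

(3) Our exponent $a_d$ is very large, of order $d\,3^d$. The theorem establishes a rate and is not a numerical certificate for practical sample sizes. For a fixed positive margin, the earlier bound has a smaller power of the logarithm and no explicit dependence on $d$.

## 5 Lower Bounds

The following examples show that both terms of $\Delta$ are needed and that the constants must depend on $d$.

**Proposition 2.** *Let $N\ge2$, and fix $v_0,v_1,v_2$.*

1. *For any $d$, any length scales, and any integer $1\le k\le N$, there is a distribution with $\mathcal N(X)\le k+1$ for which $P(\sigma^2>\theta)\ge k/(8N)$ with probability at least $1/7$.*
2. *For any $d$, any length scales, and $0<\delta<1$, there is a distribution with $\mathcal N(X)\le2$ for which $P(\sigma^2>\theta)\ge\frac12\min\{1,\ln(1/\delta)/N\}$ with probability at least $\delta$.*
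3. *For $d=2N$ and all $l_m=1$, there is a distribution in the unit ball for which, almost surely, $\mathcal N(X)=1$ and $P(\sigma^2>\theta)\ge1/2$.*

**Proof.** Consider finitely many atoms whose covariance matrix is $\beta\mathbf I+\beta'\mathbf 1\mathbf 1^T$, with $\beta>0$ and $\beta'\ge0$. The process at these atoms is a common gaussian variable $F$ plus independent terms of variance $\beta$. If atom $j$ is observed $n_j$ times, conditioning on $F$ shows that its posterior variance is

$$\beta s_j+s_j^2\operatorname{Var}(F\mid\text{data}),\qquad s_j=\frac{v_2}{v_2+\beta n_j}.$$

Every unobserved atom therefore has variance strictly above $\theta$.

The same conclusion holds for sufficiently distant atoms in any $\mathbb R^d$. Their covariance matrix tends to $v_0\mathbf I+v_1\mathbf 1\mathbf 1^T$, the variances depend continuously on it, and there are finitely many count vectors $(n_j)$.

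For part 1, take $k$ distant atoms of mass $1/N$ and one more carrying the remaining mass. The unobserved mass among the first $k$ lies in $[0,k/N]$ and has mean $(k/N)(1-1/N)^N\ge k/(4N)$. Hence it is at least $k/(8N)$ with probability at least $1/7$.

For part 2, take two distant atoms, one of mass $1-\delta^{1/N}\ge\frac12\min\{1,\ln(1/\delta)/N\}$. This atom is unobserved with probability $\delta$.

For part 3, take the uniform distribution on the $2N$ standard basis vectors, each multiplied by $1/4$. All pairwise distances equal $\sqrt2/4<1/2$, so $\mathcal N(X)=1$ and the covariance matrix has the form above. At least half of the atoms are unobserved. ∎

## 6 Conclusion

We have shown that the contour drawn by gaussian process clustering generalizes without a margin, a calibration sample, or a condition on the distribution. In fixed dimension, the mass outside it is at most $(\mathcal N(X)+\ln(1/\delta))/N$ up to logarithmic factors, and this order cannot be improved in the worst case. The same argument shows that the in-sample variances estimate the distribution of the out-of-sample variance at every level.

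The correct power of the logarithm remains open. It would also be useful to know which other kernels satisfy a version of lemma 1, and whether the bound survives when the hyperparameters are learned from the same sample.
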